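# Conditional Random Sampling Is a Near-Optimal Sketch for Multi-way Bag Joins under Marginal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a sketch of each table must be in order to estimate the size of a multi-way join. The tables may contain duplicate rows, and they obey given bounds on their sizes and on the frequencies of their values. For every fixed connected query, and constant relative error above a threshold $T$, the answer is given by an explicit linear program, up to a constant factor and the word length. Coordinated sampling attains the bound. The matching lower bound holds for arbitrary sketches, including random projections. It assumes a large domain, tables above a constant size, and $T$ at most a constant fraction of the largest possible join size.

As a consequence, one multi-way version of Conditional Random Sampling (CRS) matches any sketch tailored to the margins of the data, within polylogarithmic factors in size and threshold. For bounded frequencies, the result closes the gap that Kallaugher, Kapralov and Price left for labeled hypergraph counting. The proof uses Fisher information to turn a sketch into a sample.

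## 1 Introduction

*Conditional Random Sampling (CRS)*, due to Li, Church and Hastie [14], stores the front of a randomly ordered list and turns it into a coordinated sample at query time. Three themes of that work concern us here. Query optimizers need the sizes of multi-way joins. Marginal information is cheap to obtain. Sampling often beats random projections, with an outcome that depends on how sparse and how heavy-tailed the data are.

Together these suggest a question. *Given a join and bounds on the margins of its tables, can any sketch do substantially better than sampling?* We show that for the worst case within those bounds, the answer is no.

A query has a set $E$ of $m\ge2$ tables and a set $V$ of join attributes. Table $e$ has attributes $V_e\subseteq V$, and every attribute occurs in at least two tables. The query is connected, and it may be cyclic. As in SQL, tables are *bags*: different rows may agree on all join attributes. Values come from a domain of size $D$. A *result* picks one row from each table and one value for each attribute, consistently. The number of results is $J$.

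We prove two theorems, stated with their assumptions in Section 5.

* Given bounds on table sizes and maximum frequencies, the variance of coordinated sampling leads to a linear program for the sampling rates. This program also gives a lower bound for every sketch (Theorem 1).
* A single sketch, built without knowing the bounds or the threshold, competes with all specialized sketches up to polylogarithmic factors (Theorem 2).

The closest earlier result is due to Kallaugher, Kapralov and Price [12]. They found the optimal size for tables with two attributes and bounded frequencies. For tables with more attributes, their upper and lower bounds differ polynomially. Theorem 1 allows any number of attributes and any frequency bounds. Its estimator is a standard one [5, 11, 12, 16], and the main contribution is the lower bound.

Tables and attributes are both called *nodes*. We write $W=E\cup V$, $n=|W|$ and $\bar e=\{e\}\cup V_e$. For $y\in\mathbb R^W$, let $y(X)=\sum_{a\in X}y_a$. We use $\log$ for base 2. The letter $C$, with or without a subscript, denotes constants that depend only on the query.

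## 2 The Procedures of Multi-way CRS

### 2.1 The Marginal Information

Fix positive integers $N_e$ and $F_{e,v}$, and put $N=\sum_eN_e$. Let $\mathcal D$ be the class of databases in which table $e$ has at most $N_e$ rows, and each value of $v$ occurs in at most $F_{e,v}$ of them.

Form a directed graph on $W$ and an extra root $o$. For each table $e$ and each $v\in V_e$, it has the following arcs.

| Arc | Cost |
|---|---|
| $o\to e$ | $\log N_e$ |
| $v\to e$ | $\log F_{e,v}$ |
| $e\to v$ | $0$ |

For $X\subseteq W$, let $\rho(X)$ be the least cost of a set of arcs through which every node is reachable from $X\cup\{o\}$. An arc of cost $c$ leaves at most $2^c$ choices for its head once its tail is fixed. Hence *at most $2^{\rho(X)}$ results agree with any given result on $X$.* In particular,
$$J\le U:=2^{\rho(\emptyset)}.$$
Bounds of this kind are familiar from pessimistic cardinality estimation [1, 4].

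### 2.2 The Sketching Procedure

Each value of each attribute $v$ gets a hash $u_v$, shared by all tables. Each row of table $e$ gets a hash $u_e$. All hashes are independent and uniform on $[0,1]$. The *key* of a row is the product $\prod_{a\in\bar e}u_a$ of its hashes.

Two rows of table $e$ lie in the same *stratum* if, for every $v\in V_e$, their values have the same $\lfloor\log(\text{frequency})\rfloor$ in that table. For each stratum, the sketch stores its frequency classes, its size, and the $K_e$ rows with the smallest keys.

### 2.3 The Estimation Procedure

Let $y\ge0$ be a vector indexed by $W$. The *$y$-sample* of table $e$ consists of the rows with $u_a\le2^{-y_a}$ for all $a\in\bar e$. These rows have keys at most $2^{-y(\bar e)}$. The sketch therefore contains the $y$-sample of a stratum whenever $y(\bar e)$ is large enough, and $y$ can be chosen at query time. Define
$$\hat J_y=2^{y(W)}\times(\text{the size of the join of the }y\text{-samples}).$$

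To choose $y$, let
$$T(y)=\max\{2^{y(X)+\rho(X)}:\ y(X)>0\},\qquad T(0)=0.$$
For a budget $k=(k_e)$, let $T^*(k)$ be the minimum of $T(y)$ subject to $y(\bar e)\ge\log(N_e/k_e)$ for all $e$. Thus $T^*(k)\le T$ exactly when the following linear program is feasible:
$$y\ge0,\qquad y(\bar e)\ge\log\frac{N_e}{k_e}\ \ (e\in E),\qquad y(X)\le\big(\log T-\rho(X)\big)_+\ \ (X\subseteq W).\tag{1}$$

The full estimator treats each choice $\sigma$ of one stratum per table as a separate database. It uses the stratum sizes $N_e^\sigma$ and the frequency bounds $F^\sigma_{e,v}=\min(2^{l+1},N_e^\sigma)$, where $l$ is the stratum's frequency class for $v$. With $N$ the total number of rows and $\Lambda=1+\log N$, put
$$\kappa_e=K_e/(20m\Lambda^{2n}).$$
If $T^*_\sigma(\kappa)\le U_\sigma$, we estimate the join size $J_\sigma$ by $\hat J_y$ with a minimizing $y$. Otherwise we estimate it by zero. The output $\hat J$ is the sum over $\sigma$.

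## 3 The Variance Analysis

**Lemma 1.** *On $\mathcal D$, the estimator $\hat J_y$ is unbiased, and $\operatorname{Var}(\hat J_y)\le2^nJ\,T(y)$.*

*Proof.* Each result is sampled with probability $2^{-y(W)}$. Two results that agree on exactly the nodes of $X$ are both sampled with probability $2^{y(X)-2y(W)}$. There are at most $J2^{\rho(X)}$ such ordered pairs. Hence
$$\operatorname{Var}(\hat J_y)\le J\sum_X2^{\rho(X)}\big(2^{y(X)}-1\big)\le2^nJ\,T(y).\qquad\blacksquare$$

The program is stable under changes of its parameters.

**Lemma 2.** *Suppose (1) is feasible. If each of $N_e$, $F_{e,v}$ and $T$ changes by a factor of at most $L\ge1$, then (1) remains feasible with budget $L^Ck$.*

*Proof.* An optimal arc set needs at most one arc into each table, so $\rho(X)$ changes by at most $m\log L$. Replace each $y_a$ by $(y_a-(m+1)\log L)_+$. Every sum $y(X)$ that stays positive drops by at least $(m+1)\log L$. Every $y(\bar e)$ drops by at most $n(m+1)\log L$. ∎

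## 4 A Brief Review of General Sketches

A *sketch of size $k=(k_e)$*, with $k_e\ge1$, maps each table $e$ separately to $k_e$ bits, using shared randomness. An arbitrary estimator then sees these strings and the randomness. The sketch is *$(\varepsilon,T)$-accurate* on a class if, for every database in the class,
$$\Pr\big[\,|\hat J-J|\le\varepsilon\max(J,T)\,\big]\ge2/3 .$$

This model includes the random projection methods of [2, 6, 10], at finite precision. It also includes every linear sketch of the whole database, since such a sketch is a sum of sketches of the tables.

Optimality of sampling was known in several cases. Alon, Gibbons, Matias and Szegedy [2] treated two tables of given sizes, and Huang, Yoon, Pettie and Mozafari [11] studied the optimal variance for two tables. Pagh, Stöckel and Woodruff [15] treated set intersections.

For bounded frequencies, [12] proved the upper bound $O(N/T^{1/\tau})$ words. Here $\tau$ is the fractional vertex cover number, that is, the least $y(V)$ with $y\ge0$ and all $y(V_e)\ge1$. The lower bound in [12] matches this for graphs, but not for all hypergraphs.

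Our hard instance borrows three ideas from [12]: random names, decoy rows, and a secret divided among the tables. We nest this construction, and we analyze it by Fisher information in place of Boolean Fourier analysis.

## 5 Theoretical Comparisons of CRS With Arbitrary Sketches

### 5.1 Given Sizes and Maximum Frequencies

**Theorem 1.** *For every fixed connected query there are constants $C_0$ and $C$ such that the following hold for all bounds $N_e,F_{e,v}$, all $k_e\ge1$ and all $T\ge1$.*

*(a) If $T^*(k)\le T$, then for $0<\varepsilon<1$, coordinated sampling is $(\varepsilon,T)$-accurate on $\mathcal D$ with $Ck_e/\varepsilon^2$ rows from table $e$.*

*(b) Suppose all $N_e\ge C_0$, $D\ge C_0N^2$ and $T\le U/C_0$. If any sketch of size $k$ is $(1/4,T)$-accurate on $\mathcal D$, then $T^*(Ck)\le T$.*

A row takes $O(\log D)$ bits, so the two parts match up to that factor for fixed $\varepsilon\le1/4$. Some upper limit on $T$ is needed, since the estimate zero is accurate when $T\ge4U$.

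*Proof of (a).* Take $y$ feasible for (1). The $y$-sample of table $e$ has at most $k_e$ rows in expectation. Store $\lceil10\cdot2^n/\varepsilon^2\rceil$ independent samples and average their estimates. By Lemma 1 and Chebyshev's inequality, the error is too large with probability at most $0.1$. By Markov's inequality, the probability that some table exceeds $10m$ times its expected storage is at most $0.1$. ∎

Part (b) is proved in Section 6.

### 5.2 Arbitrary Margins

For a database $I$, let $\mathcal C(I)$ be the class of databases whose margins are no heavier than those of $I$. This means that for all $e$, $v\in V_e$ and $j$, the $j$ most frequent values of $v$ account for at most as many rows of table $e$ as they do in $I$.

Any class that contains $I$ and is defined by upper bounds on $l_p$ norms of the frequency vectors, $1\le p\le\infty$, contains $\mathcal C(I)$.

**Theorem 2.** *Let $I$ have $N$ rows in total and at least $C_0$ rows in each table. Let $D\ge C_0N^2$ and $T\ge1$. Suppose some sketch of size $k$ is $(1/4,T)$-accurate on $\mathcal C(I)$. Then the procedure of Section 2, run on $I$ with any $K_e\ge k_e\Lambda^C$, satisfies*
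$$|\hat J-J|\le\Lambda^C\big(\sqrt{JT}+T\big)$$
*with probability at least $0.9$. It stores at most $K_e\Lambda^n$ rows of table $e$.*

The competing sketch may depend on $T$ and on the margins of all the tables. Ours is built from each table alone. Its relative error is at most $\varepsilon$ once $J\ge4\Lambda^{2C}T/\varepsilon^2$.

*Proof.* A product of at most $n$ uniform variables is below $x\le1$ with probability at most $x(1+\ln(1/x))^n$. So a stratum of size $N'$ has, in expectation, at most $\kappa_e\Lambda^n$ rows with keys at most $\kappa_e/N'$. Each table has at most $\Lambda^n$ strata. By Markov's inequality, all required samples are stored with probability at least $0.95$. It remains to bound the error when they are available.

Fix $\sigma$. We define bounds $(\tilde N,\tilde F)$ as follows.

* If $N_e^\sigma\ge C_0$, put $\tilde N_e=N_e^\sigma$ and $\tilde F_{e,v}=\min(2^l,N_e^\sigma)$.
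* Otherwise put $\tilde N_e=C_0$ and $\tilde F_{e,v}=1$.

These are within constant factors of $(N^\sigma,F^\sigma)$. In $I$, the $j$ most frequent values of $v$ account for at least $\min(j\tilde F_{e,v},\tilde N_e)$ rows of table $e$. Hence the class defined by $(\tilde N,\tilde F)$ lies in $\mathcal C(I)$.

If $U_\sigma/T$ exceeds a large enough constant, Theorem 1(b) and Lemma 2 give $T^*_\sigma(\kappa)\le T$. By Lemma 1, the root mean square error for $\sigma$ is then at most $C\sqrt{JT}$. Otherwise it is at most $CU_\sigma=O(T)$, whichever of the two estimates is used.

Sum over the at most $\Lambda^{mn}$ choices of $\sigma$, and apply Markov's inequality to the squared error. ∎

## 6 The Proof of the Lower Bound

The margins determine a nested family of sets, on which we build a random database that hides an angle. A sketch that detects the angle yields a sample that contains a result. Such a sample in turn yields a solution of (1).

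### 6.1 A Nested Family From the Margins

The following lemma comes from the optimum branching algorithm and its dual [7, 9]. We include the proof because we need one family that serves every $X$. A family is *laminar* if any two of its sets are nested or disjoint.

**Lemma 3.** *There are a laminar family $\mathcal L$ of nonempty subsets of $W$ and numbers $z_S>0$ such that:*

*(a) for each arc $a\to b$, the total of $z_S$ over the sets containing $b$ but not $a$ is at most the cost of the arc;*

*(b) $\rho(X)=\sum_{S\cap X=\emptyset}z_S$ for every $X\subseteq W$;*

*(c) every $S\in\mathcal L$ induces a connected subgraph.*

*Proof.* We use induction on the number of nodes, for all digraphs with nonnegative costs in which $o$ reaches every node.

Let $z_{\{b\}}$ be the least cost of an arc entering $b$, and subtract it from all arcs entering $b$. A minimal feasible arc set has exactly one arc into each node outside $X$, and no others. So $\rho(X)$ drops by $\sum_{b\notin X}z_{\{b\}}$.

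Now choose a zero-cost arc into each node. If these arcs contain no cycle, the new $\rho$ is identically zero and we are done. Otherwise contract such a cycle. This preserves $\rho(X)$ when $X$ is replaced by its image. Apply the induction hypothesis, expand the contracted node, and add the singletons above. Finally, merge repeated sets and discard sets of weight zero. ∎

Since the arcs $e\to v$ cost nothing, (a) gives:

> (∗) A set of $\mathcal L$ that contains an attribute contains every table with that attribute.

Thus the singletons of $\mathcal L$ are tables. By (c), every other set contains an attribute. If $W\notin\mathcal L$, we add it with $z_W=0$. We have $|\mathcal L|\le2n$.

For weights $x=(x_S)$, write $h_x(X)=\sum_{S\cap X\ne\emptyset}x_S$. The main step is the following.

**Proposition 1.** *There is a constant $C_1$ with the following property. Assume the hypotheses of Theorem 1(b). Let $0\le x\le z$ and $\sum_Sx_S\ge\log(C_1T)$. Then some $y\ge0$ satisfies*
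$$y(X)\le h_x(X)\ \ (X\subseteq W),\qquad y(\bar e)\ge\log\frac{N_e}{Ck_e}\ \ (e\in E).$$

Sections 6.2 to 6.5 prove this proposition. Section 6.6 deduces the theorem.

### 6.2 Rules for Fisher Information

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with the uniform probability measure. A *channel* is a family of distributions $p(\cdot\mid\theta)$ on a finite set, positive and smooth in a vector $\theta$ of angles. Its output is denoted by $M$. Numbers $A_i\ge0$ are *weights* for $p$ if
$$\mathbf E_\theta\Big(\sum_i\delta_i\,\partial_i\ln p(M\mid\theta)\Big)^2\le\sum_iA_i\delta_i^2\qquad\text{for all }\theta\text{ and }\delta.$$
In other words, the Fisher information matrix is everywhere at most $\operatorname{diag}(A)$. The *mean information* in coordinate $i$ is
$$H_i(p)=\int\mathbf E_\theta(\partial_i\ln p)^2\,d\theta.$$
Clearly $H_i(p)\le A_i$.

Throughout, *noise* means an angle $\xi$ with density proportional to $\exp(\beta\cos\xi)$. The constant $\beta$ is chosen in Section 6.3. A channel is *blurred* if it first adds independent noise $\xi_i$ to each $\theta_i$, and then applies a fixed randomized map. For a blurred channel,
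$$\partial_i\ln p(M\mid\theta)=\beta\,\mathbf E_\theta[\sin\xi_i\mid M].\tag{2}$$

**Lemma 4.**

*(a) A blurred channel has weights $\beta^2$. Adding noise to the input of a channel preserves its weights.*

*(b) If $A$ and $A'$ are weights for the same channel, so is $2\min(A,A')$.*

*(c) If one angle is copied into several coordinates, their weights add.*

*(d) If a blurred channel has at most $2^k$ outputs, then $\sum_i\mathbf E_\theta\big(\mathbf E_\theta[\sin\xi_i\mid M]\big)^2\le2k$.*

*Proof.* (a) The $\sin\xi_i$ are independent, centered and bounded by 1, so the first claim follows from (2) and Jensen's inequality. After noise is added, the new score is a conditional expectation of the old score at $\theta+\xi$. Jensen's inequality gives the second claim.

(b) Split $\delta$ into two parts according to which weight is smaller, and use $(a+b)^2\le2a^2+2b^2$.

(c) This is the chain rule.

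(d) This is the quantization bound of [3]. Let $Y=(\sin\xi_i)_i$. For an output of probability $P$, let $\mu$ be the conditional mean of $Y$. By Jensen's inequality and Hoeffding's lemma,
$$\exp(\|\mu\|^2)\le\mathbf E\exp\langle\mu,Y\rangle/P\le\exp(\|\mu\|^2/2)/P.$$
So $\|\mu\|^2\le2\ln(1/P)$. Averaging over the outputs gives at most $2k\ln2$. ∎

To *split* an angle into $r$ shares means to choose $r$ angles uniformly, subject to their sum being the given angle. The next lemma shows that information multiplies under splitting.

**Lemma 5.** *Let $p_1,\dots,p_r$ be channels with the same index set. Suppose $p_1$ has weights $A$ and $p_2,\dots,p_r$ are blurred. Split each input angle independently, and feed the $j$th shares to $p_j$. The resulting channel $p$ has weights*
$$A_i\prod_{j\ge2}\big(\exp(\pi\beta)\,H_i(p_j)\big).$$

*Proof.* For fixed outputs, $p$ is the convolution $p_1*\dots*p_r$. Let $\Delta_ig$ be $g$ minus its average over the $i$th angle. The convolution of $\partial_ip_1$ with a function that does not depend on that angle is zero. Therefore
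$$\partial_ip=(\partial_ip_1)*(\Delta_ip_2)*\dots*(\Delta_ip_r).$$

Let $\theta^j$ and $M_j$ be the input and output of $p_j$, and put
$$G_i=\prod_{j\ge2}\frac{\Delta_ip_j}{p_j}(M_j\mid\theta^j).$$
The identity says that $\sum_i\delta_i\partial_i\ln p$ is the conditional expectation, given all the outputs, of
$$\Xi=\sum_i\delta_iG_i\,\partial_i\ln p_1(M_1\mid\theta^1).$$
Condition on the pairs $(\theta^j,M_j)$ with $j\ge2$. This fixes $\theta^1$ and every $G_i$. The weights of $p_1$ then give $\mathbf E\,\Xi^2\le\sum_iA_i\delta_i^2\,\mathbf EG_i^2$.

These pairs are independent, and each $\theta^j$ is uniform. Hence
$$\mathbf EG_i^2=\prod_{j\ge2}\ \sum_{M_j}\int\frac{(\Delta_ip_j)^2}{p_j}.$$
By (2), $p_j$ varies by a factor of at most $\exp(\pi\beta)$ along any circle in direction $i$. On that circle, Wirtinger's inequality gives $\int(\Delta_ip_j)^2\le\int(\partial_ip_j)^2$. So the $j$th factor is at most $\exp(\pi\beta)H_i(p_j)$. ∎

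### 6.3 The Hard Database

Choose $\beta$ and an integer $g$ large enough for the following to hold. A sum of at most $3n$ independent noises and $m$ rounding errors, each rounding error at most $\pi/g$, has absolute value below $\pi/2$ with probability at least $0.999$. Put $B=g^m$ and $C_1=(2B)^{2n}$. Take $C_0$ to be an integer at least $\max(C_1,100n^2B)$.

**Cells.** For $S\in\mathcal L$, let $\ell_S=\max(1,\lfloor2^{x_S}/B\rfloor)$. Let $d_e=\ell_{\{e\}}$, with $d_e=1$ if $\{e\}\notin\mathcal L$. The sets of $\mathcal L$ that are not singletons form a tree $\mathcal L^\circ$ with root $W$. Put
$$\Omega=\prod_{S\in\mathcal L^\circ}\mathbb Z_{\ell_S}.$$
For $\omega\in\Omega$ and a node $a$, let $\omega_a\in\Omega_a$ be the restriction of $\omega$ to the sets that contain $a$. By (∗), $\omega_e$ determines $\omega_v$ for $v\in V_e$. Product structures of this kind are used in [1] to show that size bounds are tight.

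Since $\ell_S\ge2^{x_S}/(2B)$,
$$J_0:=|\Omega|\prod_ed_e\ge T.$$
Lemma 3(a) and $N_e\ge B$ give
$$Bd_e|\Omega_e|\le N_e,\qquad d_e|\Omega_e|/|\Omega_v|\le F_{e,v}.\tag{3}$$

Let $b_e=\lfloor N_e/(Bd_e|\Omega_e|)\rfloor\ge1$. The *cells* of table $e$ are the elements of $I_e=\mathbb Z_{b_e}\times\Omega_e$. The cells $(0,\omega_e)$ are *real*, and the others are *decoys*. Note that
$$d_e|I_e|\ge N_e/(2B).\tag{4}$$

**Names.** On attribute $v$, the real cell $(0,\omega_e)$ has a name $\varphi_v(\omega_v)$, shared by all tables. The decoy $(j,\omega_e)$ has a name $\varphi_{e,j,v}(\omega_v)$. All names are independent and uniform on a set of size $100n^2N^2$. At most $nN$ names are drawn, so they are distinct with probability at least $0.99$.

**Labels.** The *parts* of $S\in\mathcal L^\circ$ are its children in $\mathcal L^\circ$, together with the tables of $S$ that lie in no child.

The set $S$ receives one angle for each value of $(\omega_{S'})_{S'\supsetneq S}$. In particular, the root receives a single angle $\theta$. The set $S$ processes each angle independently, in three steps.

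1. It adds noise.
2. It makes $\ell_S$ copies, one for each value of $\omega_S$.
3. It splits each copy among its parts.

In this way every real cell receives an angle. Decoys receive independent uniform angles. Each cell then adds noise to its angle and rounds to the nearest multiple of $2\pi/g$. This is its *label*.

**Rows.** Let $\mathcal A$ be the set of label vectors $c=(c_e)_{e\in E}$ whose sum is at distance less than $\pi/2$ from zero. For each cell of table $e$, and each $c\in\mathcal A$ with $c_e$ equal to the cell's label, insert $d_e$ identical rows. Their value on $v$ is the pair consisting of the cell's name on $v$ and the vector $c$.

Suppose the names are distinct. By (3), the database lies in $\mathcal D$. Decoys join with nothing, because every attribute is shared. All rows of a result carry the same $c$, because the query is connected. By Lemma 3(c), their cells agree on each coordinate $\omega_S$. Hence $J/J_0$ is the fraction of $\omega\in\Omega$ whose vector of labels lies in $\mathcal A$.

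For each $\omega$, the labels sum to $\theta$ plus noises and rounding errors. By Markov's inequality, this fraction is at least $0.9$ with probability at least $0.99$ when $\theta=0$. Likewise, it is at most $0.1$ with probability at least $0.99$ when $\theta=\pi$.

Since $J\le J_0$ and $T\le J_0$, comparing an accurate estimate with $J_0/2$ identifies $\theta\in\{0,\pi\}$ with probability at least $2/3-0.02$. We can therefore fix the randomness of the sketch so that:

> (†) The distributions of the tables' sketches under $\theta=0$ and $\theta=\pi$ have total variation distance at least $1/4$.

On bags that violate the bounds, the sketch maps are extended arbitrarily.

### 6.4 From a Sketch to a Sample

Fix the names. Consider table $e$ alone, give all its cells independent uniform angles, and let $M_e$ be its sketch. For a cell $i$ with noise $\xi_i$, define
$$q_e(i)=\mathbf E\big(\mathbf E[\sin\xi_i\mid M_e,\text{ the angles before noise}]\big)^2\in[0,1].$$
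This number depends only on the names of the cells of table $e$. By Lemma 4(d),
$$\sum_{i\in I_e}q_e(i)\le2k_e.\tag{5}$$
Let $p_e$ be the channel from the angles of the real cells to $M_e$. It is blurred. By (2) and Jensen's inequality, $H_i(p_e)\le\beta^2q_e(i)$.

We now use the numbers $q_e$ as sampling probabilities. Each real cell $i$ of table $e$ has a *coin*, uniform on $[0,1]$. The cell is *marked* if its coin is at most $q_e(i)$.

The coins are independent, with one exception. In each leaf $S$ of $\mathcal L^\circ$, choose an attribute $v$ and two tables $e,f$ that have it. By (∗), both tables are parts of $S$, and $\Omega_e=\Omega_f=\Omega_v$. Corresponding real cells of $e$ and $f$ use the same coin.

For $S\in\mathcal L^\circ$ and a value $\gamma$ of $(\omega_{S'})_{S'\supsetneq S}$, let $a_S(\gamma)$ be the probability that some $\omega$ extending $\gamma$ is marked in every table of $S$.

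**Lemma 6.** *The channel from the angles received by $S$ to the sketches of the tables in $S$ has weights $Ca_S(\gamma)$.*

*Proof.* We use induction from the leaves. For each extension $\gamma'$ of $\gamma$ by a value of $\omega_S$, let $\alpha(\gamma')$ be the probability that some $\omega$ extending $\gamma'$ is marked in every table of $S$. We first show that the channel starting at step 3 has weights $C\alpha(\gamma')$.

If $S$ is a leaf with chosen tables $e$ and $f$, then
$$\alpha=\min(q_e,q_f)\prod_{\text{other parts }e'}q_{e'}.$$
Apply Lemma 5 twice, taking $p_1=p_e$ and then $p_1=p_f$, with weights $\beta^2$ each time. Lemma 4(b) combines the two bounds into weights $C\alpha$.

If $S$ is not a leaf, its parts use disjoint coins, and different children have disjoint coordinates below $S$. Thus
$$\alpha=\prod_{\text{children }S'}a_{S'}\prod_{\text{table parts }e}q_e.$$
The channel of every part is blurred. Lemma 5, with one child as $p_1$, and the induction hypothesis again give weights $C\alpha$.

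Now include steps 2 and 1. By Lemma 4(a)–(c), the channel of $S$ has weights $C\min(1,\sum_{\gamma'}\alpha(\gamma'))$. Different extensions $\gamma'$ use disjoint coins, so
$$a_S(\gamma)=1-\prod_{\gamma'}\big(1-\alpha(\gamma')\big)\ge\tfrac12\min\Big(1,\sum_{\gamma'}\alpha(\gamma')\Big).$$
The induction has at most $2n$ steps, so the constants depend only on the query. ∎

At the root, the Fisher information about $\theta$ is at most $Ca_W$. Integrating from $0$ to $\pi$, the total variation distance given the names is at most $\frac\pi2\sqrt{Ca_W}$. Averaging over the names and using (†), we obtain
$$P:=\Pr[\text{some }\omega\text{ is marked in every table}]=\mathbf E\,a_W\ge1/C.\tag{6}$$

### 6.5 From a Sample to Sampling Rates

Distribute the names and coins among independent variables $Z_a$, one for each node. For an attribute $v$, $Z_v$ holds $\varphi_v$ and any coins shared through $v$. For a table $e$, $Z_e$ holds its decoy names and its unshared coins. The marks of table $e$ are determined by $Z_{\bar e}$.

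The group $\Omega$ acts on these arrays by translating their indices. The action preserves their distribution, and its effect on $Z_a$ depends only on $\omega_a$. Let $\mathcal G_e$ be the event that $\omega=0$ is marked in table $e$. Since a sketch depends only on the bag of rows, $\omega$ is marked in table $e$ exactly when the translate of $Z_{\bar e}$ by $\omega$ lies in $\mathcal G_e$.

The distribution of the names of table $e$ is also invariant under translation by $\mathbb Z_{b_e}$. So $\mathbf Eq_e(i)$ is the same for all cells $i$, and (5) gives
$$\Pr[\mathcal G_e]\le2k_e/|I_e|.$$

Condition on the event in (6), take the first $\omega$ that is marked in every table, and let $Z^*$ be the translate of $Z$ by this $\omega$. Let $\psi(X)$ be the Kullback–Leibler divergence, in bits, of the law of $Z^*_X$ from the unconditioned law of $Z_X$. Put
$$h^\circ(X)=\sum_{S\in\mathcal L^\circ,\ S\cap X\neq\emptyset}\log\ell_S.$$
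The function $\psi$ has three properties.

1. There are at most $2^{h^\circ(X)}$ different translations of $Z_X$. By a union bound, $Z_X^*$ has density at most $2^{h^\circ(X)}/P$. Hence $\psi(X)\le h^\circ(X)+\log(1/P)$.
2. Since $Z^*_{\bar e}$ always lies in $\mathcal G_e$, we have $\psi(\bar e)\ge\log\big(|I_e|/(2k_e)\big)$.
3. $\psi$ is supermodular. Indeed, the $Z_a$ are independent, so $\psi(X\cup Y)+\psi(X\cap Y)-\psi(X)-\psi(Y)$ is a conditional mutual information of $Z^*$.

We use Frank's separation theorem [8]: if a supermodular set function lies below a submodular one, and both vanish on $\emptyset$, then an additive set function lies between them.

The function equal to $h^\circ+\log(1/P)$ on nonempty sets, and to zero on $\emptyset$, is submodular. So there is $y^0$ with
$$\psi(X)\le y^0(X)\le h^\circ(X)+\log(1/P)\qquad\text{for all }X\ne\emptyset.$$
Put $y^1_a=(y^0_a-\log(1/P))_+$. Applying the upper bound to the nodes of $X$ on which $y^1$ is positive gives $y^1(X)\le h^\circ(X)$.

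Finally, obtain $y$ from $y^1$ by adding $\log d_e$ to each table coordinate. Then $y(X)\le h_x(X)$. By (4) and (6),
$$y(\bar e)\ge\log\frac{d_e|I_e|}{2k_e}-n\log\frac1P\ge\log\frac{N_e}{Ck_e}.$$
This proves Proposition 1. ∎

### 6.6 Completing the Proof of Theorem 1(b)

Proposition 1 gives rates for each hard database separately. We must combine them into one solution of (1).

Let $s=\rho(\emptyset)-\log(C_1T)\ge0$, and let $t(S)=\sum_{S'\supseteq S}z_{S'}$. Remove the top $s$ units of weight along every branch, by setting
$$z'_S=\min\big(z_S,(t(S)-s)_+\big).$$
If $X$ meets a set $S$ with $z'_S>0$, then it meets all the sets containing $S$. These sets have together lost exactly $s$. By Lemma 3(b),
$$h_{z'}(X)\le(h_z(X)-s)_+=\big(\log(C_1T)-\rho(X)\big)_+.\tag{7}$$

Call the maximal sets with $z'>0$ *blocks*. They are disjoint. For a block $Q$, let $x=z'$ on $Q$ and its supersets, and $x=z$ elsewhere. The total weight of $x$ is $\log(C_1T)$, so Proposition 1 gives a vector $y^Q$. Also $x=z'$ on every set that meets $Q$. Hence $y^Q(X)\le h_{z'}(X)$ for $X\subseteq Q$.

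Let $y$ equal $y^Q$ on each block $Q$, and zero elsewhere. Every set of positive $z'$-weight lies in a single block, so $y(X)\le h_{z'}(X)$ for all $X$. It remains to check the constraint of each table $e$.

* Suppose $e$ lies in a block $Q$. If $v\in V_e$ lies outside $Q$, then by (∗) every set containing $v$ strictly contains $Q$. Such sets have $x$-weight zero, so $y^Q_v=0$. Thus $y(\bar e)\ge y^Q(\bar e)\ge\log(N_e/(Ck_e))$.
* Suppose $e$ lies in no block. The sets containing $e$ then have total $z$-weight at most $s$. Let $x$ be zero on them and equal to $z$ elsewhere. By (∗), $h_x(\bar e)=0$, so Proposition 1 gives $N_e\le Ck_e$. The constraint holds trivially.

Together with (7), this shows that $T^*(Ck)\le C_1T$. Lemma 2 removes the factor $C_1$, at the cost of a larger $C$. ∎

## 7 Special Cases

### 7.1 Equal Bounds

**Corollary 1.** *Let all $N_e=N_0$ and all $F_{e,v}=F\le N_0$. Suppose $N_0\ge C_0$, $D\ge C_0N^2$ and $1\le T\le N_0F^{m-1}/C_0$. Put*
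$$k=\begin{cases}\dfrac{N_0}{F}\Big(\dfrac{F^m}{T}\Big)^{1/\tau}&\text{if }T\ge F^m,\\[2mm] N_0\min(1,F^{m-1}/T)&\text{if }T<F^m.\end{cases}$$
*Then $O(k)$ sampled rows per table give $(1/4,T)$-accuracy on $\mathcal D$. Every sketch with this accuracy uses $\Omega(k)$ bits for some table.*

*Proof.* Here $U=N_0F^{m-1}$, and $\rho(X)=(m-|X\cap E|)\log F$ for nonempty $X$.

If $T\ge F^m$, the upper constraints in (1) reduce to
$$y(V)+\sum_e(y_e-\log F)_+\le\log(T/F^m).$$
Any excess of $y_e$ over $\log F$ can be moved to an attribute of $e$. So the largest possible $\min_ey(\bar e)$ is $\log F+\tau^{-1}\log(T/F^m)$.

If $T<F^m$, the constraints force $y(V)=0$ and $y_e\le(\log(T/F^{m-1}))_+$. Equality for all $e$ is feasible. ∎

With $F=1$ there are no duplicate rows, and the size is $N_0/T^{1/\tau}$. Thus the algorithm of [12] has the optimal exponent for the labeled version of every connected hypergraph with at least two edges. Vertices that lie in only one edge can be given fresh values, and they do not change $\tau$.

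For example, consider
$$R_0(a,b,c)\b⋈R_1(a,d)⋈R_2(b,d)⋈R_3(c,d).$$
The two cover numbers used in the lower bounds of [12] both equal $3/2$, which gives $N_0/T^{2/3}$. Here $\tau=5/3$, and the correct size is $N_0/T^{3/5}$.

### 7.2 Unequal Bounds

Consider a triangle query with $N_0$ rows per table. Let two attributes have frequency bound 1, and let the third, $v$, have frequency bound $F\le T$. The upper constraints of (1) become $y(W)\le\log T$ and $y_v\le\log(T/F)$. The smallest common budget is
$$k=N_0\max\big(T^{-2/3},\sqrt F/T\big).$$
These are two of the terms in the triangle counting bound of Kallaugher and Price [13].

### 7.3 Tables Without Duplicates

Theorem 1(a) also holds for tables without duplicate rows. Part (b) can fail for them, because the absence of duplicates is information that the margins do not carry.

Consider the path $R_1(a),R_2(a,b),R_3(b,c),R_4(c,d),R_5(d)$. Let $R_3$ have at most $L^2$ rows and frequencies at most $L$. Let the other tables have at most $L$ rows and frequencies 1. Then $U=L^2$, and we take $T=L^2/C_0$.

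The tables $R_1,R_3,R_5$ have no nodes in common, so (1) forces $L^4/k^3\le T$. For bags, every accurate sketch therefore needs $\Omega(L^{2/3})$ bits.

Without duplicates, $O(\sqrt L)$ numbers suffice. Write $J=f^{\mathsf T}R_3f'$, where $f$ and $f'$ are 0/1 vectors with at most $L$ ones. The 0/1 matrix $R_3$ has squared Frobenius norm at most $L^2$. So at most $\eta^{-2}$ of its singular values exceed $\eta L$, and discarding the rest changes $J$ by at most $\eta L^2$.

For each remaining left singular vector $w$, store entry $b$ with probability $\min(1,kw_b^2)$. Sample $R_1$ and $R_2$ on attribute $a$ at rate $k/L$. The inverse-probability estimate of $\langle w,f\rangle$ has variance at most $(L/k)(L/k+1)$. Treat the right singular vectors in the same way.

Take $k$ to be a large multiple of $\sqrt L$, depending on $\eta$. With probability at least $0.9$, all these inner products are then estimated within $\eta^3\sqrt L$. The total error is at most $4\eta L^2$, which is below $T/4$ for a small constant $\eta$.

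## 8 Conclusion

For bag joins with bounded margins, and under the assumptions of Theorem 1, the variance of coordinated sampling determines the optimal sketch size at constant relative error, up to the word length. Random projections and nonlinear encodings cannot improve the exponent. Choosing the rates at query time, as CRS does, lets one sketch serve all margins and thresholds with polylogarithmic losses.

We have not determined the optimal dependence on $\varepsilon$ or on the size of the query. The optimal size for duplicate-free tables under general frequency bounds also remains open, and Section 7.3 shows that it can be polynomially smaller.
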